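# Under SETH, Approximating Maximum Halfspace Discrepancy within Any Polylogarithmic Factor Takes Time $m^{d-o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $m$ red and blue points in $\mathbb{R}^d$, the halfspace with the largest imbalance between the colors can be found in $O(m^d)$ time. With additive error $\varepsilon$ on the fractions, $\tilde O(m+1/\varepsilon^d)$ time suffices. We show that, under the randomized Strong Exponential Time Hypothesis (SETH), even a large *multiplicative* error does not lower the exponent. For every fixed $d\ge2$ and $\delta>0$ there is a $\gamma>0$ such that no $O(m^{d-\delta})$-time algorithm distinguishes colorings of discrepancy at most $\log m$ from colorings of discrepancy at least $2^{(\log m)^\gamma}$. The points are unweighted and have $O(\log m)$-bit integer coordinates.

The same gap holds for balls with exponent $d+1$, and for satisfying the most of $m$ linear equations in $d$ unknowns with exponent $d$. All three exponents are optimal. Under the same hypothesis we deduce hardness of approximation for the truncated Kulldorff scan statistic, and a $1/\varepsilon^{d-o(1)}$ bound for weak proper agnostic learning of halfspaces. The main tool is a gap-producing reduction that writes an $N$-bit assignment into $(1+\eta)N$ bits and checks it by reading one linear combination of a constant number of integers.

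## 1 Introduction

Fix $d\ge 2$, and let $X=R\cup B$ consist of $m$ red and blue points in $\mathbb{R}^d$. For a range $h$, such as a halfspace or a ball, write $\mu_R(h)=|h\cap R|/|R|$ and $\mu_B(h)=|h\cap B|/|B|$. A function $\phi$ gives $h$ the score $\Phi(h)=\phi(\mu_R(h),\mu_B(h))$, and $\Phi^*$ denotes the best score. Two choices are standard.

- **Discrepancy:** $\phi_{||}(\mu,\mu')=|\mu-\mu'|$. When $|R|=|B|$, this is twice the advantage of the best classifier defined by $h$ over random guessing.
- **Kulldorff:** $\phi_K(\mu,\mu')=\mu\ln\frac{\mu}{\mu'}+(1-\mu)\ln\frac{1-\mu}{1-\mu'}$, the likelihood ratio used to detect spatial anomalies [Kul97]. Its *truncated* form is zero unless both fractions lie in $[\mu_0,1-\mu_0]$, for a constant $0<\mu_0\le 1/3$.

Matheny and Phillips [MP21] solve the following problem in $\tilde O(m+1/\varepsilon^d)$ time for Lipschitz $\phi$.

- **Problem** $\varepsilon$-Max-Halfspace: *Find a halfspace $h$ with $\Phi(h)\ge\Phi^*-\varepsilon$.*

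To learn even the order of magnitude of $\Phi^*$ this way, one needs $\varepsilon\approx\Phi^*$. For a weak signal, that costs as much as the exact $O(m^d)$ algorithm [DEM96]. One might hope for a much cheaper rough answer, since the complementary quantity, the least number of misclassified points, can be approximated to any constant relative error in near-linear time [AH08].

We study a very coarse form of this question. Let $\operatorname{disc}(h)=\big||h\cap R|-|h\cap B|\big|$.

- **Problem** $\gamma$-Gap-Discrepancy: *Given disjoint $R,B\subset\mathbb{Z}^d$ with $|R|=|B|=m/2$ and $O(\log m)$-bit coordinates, distinguish two cases.*
  - Yes: *some range $h$ with $\mu_R(h),\mu_B(h)\in[\frac13,\frac23]$ has $\operatorname{disc}(h)\ge 2^{(\log m)^\gamma}$.*
  - No: *every range $h$ has $\operatorname{disc}(h)\le\log m$.*

**Our Results.** Assume randomized SETH, or just the weaker Max-SAT hypothesis of Section 2. For every $d\ge2$ and $\delta\in(0,1)$ there is a $\gamma>0$ for which the following hold.

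1. $\gamma$-Gap-Discrepancy has no $O(m^{d-\delta})$-time algorithm for halfspaces and no $O(m^{d+1-\delta})$-time algorithm for balls (Theorem 7).
2. In those running times, $\Phi^*$ cannot be approximated within a factor $2^{(\log m)^\gamma}$, for $\phi_{||}$ or for truncated $\phi_K$ (Corollary 8). So even a polylogarithmic approximation for disks in the plane takes time $m^{3-o(1)}$.
3. Suppose some halfspace has accuracy $\frac12+\varepsilon$. No $O(1/\varepsilon^{d-\delta})$-time learner can always find a halfspace with accuracy $\frac12+\varepsilon/2^{(\log 1/\varepsilon)^\gamma}$ (Corollary 9).
4. The gap of item 1 also holds, with exponent $d$, for the largest satisfiable subsystem of $m$ linear equations in $d$ unknowns (Corollary 10).

Matheny and Phillips ask whether their exponent can be improved for convex $\phi$, for unit weights, or for $d>2$. Under the hypothesis it cannot, even with all three restrictions and a guarantee weakened by any polylogarithmic factor.

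**Relation to Prior Work.** The planar lower bounds of [MP21] rest on the 3SUM and APSP hypotheses, which Alman and Vassilevska Williams have since refuted [AW26]. Fischer [Fis26] restores many planar bounds for exact problems under a hypothesis about detecting arithmetic progressions; see also [Col26].

In dimension $d$, the exact problem is W[1]-hard [GKWW12]. The $k$-SUM conjecture gives exponent $\lceil (d+1)/2\rceil$ [FPR26, MOP26]. Closest to our work, Munteanu, Omlor and Phillips [MOP26] obtain exponent $d$ by assuming that affine degeneracy testing needs that exponent. Their reduction separates discrepancy $d+1$ from $d$, so it excludes factors below $1+1/d$. We know of no larger factor excluded at exponent $d$. Strong inapproximability is known when the dimension is part of the input [AK95, FGKP09, GR09], but those results do not apply to a fixed dimension.

Several ingredients of our proof come from earlier work.

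- Trying every short certificate of a Merlin–Arthur protocol is the method of distributed PCPs [ARW17, AW09]. Its applications to inner products, and related exact lower bounds, use a growing dimension [Che18, SXY26].
- Packing bits into residues is in the spirit of [Che18].
- Checking claimed coefficients against a random linear combination is familiar from inner-product arguments [BCC+16].
- Modulus-amplifying polynomials are from [Tod91, BT94].
- Points on parallel lines go back to [GO95], and close red–blue pairs appear in [MP21, MOP26].

The new part is the test in Section 3. It has very small soundness error although its encoding has rate close to one.

## 2 Background and Notation

Logarithms are base $2$. Algorithms run on a word RAM and may err with probability $1/3$. A range returned by an algorithm must have a description of $m^{o(1)}$ bits, or $(1/\varepsilon)^{o(1)}$ bits for a learner.

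**The hypothesis.** Max-$k$-SAT takes a set of clauses of width at most $k$ on $N$ variables and an integer $w$. It asks whether some assignment falsifies at most $w$ clauses. By repeating literals, we treat each clause as an ordered $k$-tuple, so there are at most $(2N)^k$ clauses.

> **Max-SAT hypothesis.** For every $\eta>0$ there is a $k\ge2$ such that Max-$k$-SAT has no randomized $O(2^{(1-\eta)N})$-time algorithm.

Randomized SETH [IP01] makes the same assertion for the special case $w=0$, so it implies this hypothesis.

**Polynomials.** Let $\|f\|$ be the sum of the absolute values of the coefficients of $f$. This norm is submultiplicative. For a prime $q$, a rational number is *$q$-integral* if $q$ does not divide its reduced denominator. Such numbers can be reduced modulo powers of $q$. We use three facts.

**(F1)** Over a field, a nonzero polynomial of total degree $\Delta$ vanishes on at most a $\Delta/n$ fraction of a product of $n$-element sets [Sch80].

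**(F2)** Let $H$ be a positive integer. If $f\in\mathbb{Z}[t]$ has all coefficients smaller than $H$ in absolute value and $f(H)=0$, then $f=0$. Otherwise $H$ would divide the lowest nonzero coefficient.

**(F3)** Let $A_\nu(y)=\sum_{i=\nu}^{2\nu-1}\binom{2\nu-1}{i}y^i(1-y)^{2\nu-1-i}$. By the binomial theorem, $y^\nu$ divides $A_\nu$ and $(1-y)^\nu$ divides $1-A_\nu$. So if a $q$-integral $y$ is $0$ or $1$ modulo $q$, then $A_\nu(y)$ has that same value modulo $q^\nu$.

**Flat sets.** Fix linearly independent polynomials $a_1,\dots,a_p$ in $s$ variables, with integer coefficients and $p\ge2$. Write $a=(a_1,\dots,a_p)$, and let $g\ge1$ be their largest total degree.

A point $(\sigma,y)\in\mathbb{Z}^s\times\mathbb{Z}$ has *site* $\sigma$, *height* $y$, and *lift* $(a(\sigma),y)\in\mathbb{Z}^{p+1}$. A set of points is *flat* if its sites are distinct and its lifts span a proper subspace of $\mathbb{R}^{p+1}$. For example, any set of points on a graph $y=\langle a(\sigma),\xi\rangle$ is flat. The main case is $a(\sigma)=(\sigma,1)$, where these graphs are the non-vertical hyperplanes.

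## 3 A Gap for Fitting Functions to Points

We write an assignment into a vector $\xi$ of $p$ integers, each of about $N/p$ bits. Above a site $\sigma$ we place the allowed values of $\langle a(\sigma),\xi\rangle$, which takes about $2^{N/p}$ points.

To obtain a gap, passing at a tiny fraction of the sites must already certify a good assignment. Yet each site sees only about a $1/p$ share of the bits. We also cannot lengthen the assignment by a constant factor, since that would lower the exponent.

Our solution is to guess a list of polynomials, of total length $o(N)$, that determines the number of falsified clauses. Each site can check one specialization of this list. A wrong list fails at nearly all sites.

**Parameters.** Fix $a$, $k\ge2$ and $\eta\in(0,1/4]$, and assume throughout that $N$ is large. Define the constants
$$c_0=(g+1)p+g+3,\qquad c=\lceil 2c_0/\eta\rceil,\qquad \beta=\frac1{14ck(s+3)}.$$
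Choose a prime $u\in[N^{2\beta},2N^{2\beta}]$, let $e=ku$, and choose a prime $q\in[e^c,2e^c]$. Then
$$q^{3k(s+3)}=O(N^{3/7}).\tag{1}$$
The remaining parameters are
$$E=e^2,\qquad b=\lfloor\log q\rfloor,\qquad \ell=\Big\lceil\frac N{pEb}\Big\rceil,\qquad \nu=\lceil k\log(2N)\rceil,\qquad D=q^2,$$
$$L=E+(p+1)ge,\qquad H=e^{c_0}q,\qquad Y=H^{L\ell}.$$
They satisfy $L\le q$, $\;2\nu q\le D$ and $q^\nu>(2N)^k\ge\ell$. Also $L/E\to1$, $\;L\log H=o(N)$, and $1\le(\log H)/b\le1+c_0/c+o(1)$. Hence
$$N/p\le\log Y\le(1+\eta/2+o(1))\,N/p.\tag{2}$$

**Tables and assignments.** Let $\Omega=\{2,\dots,E+1\}$. Its elements are distinct modulo $q$. Since the $a_i$ are linearly independent, we can fix $\pi_1,\dots,\pi_p\in\mathbb{Z}^s$ such that the vectors $a(\pi_v)$ are linearly independent. Their determinant is a nonzero constant, so they remain independent modulo $q$.

A *table* is a sequence $x=(x_0,\dots,x_{\ell-1})$ of vectors $x_j\in\mathbb{Q}(t)^p$ with no pole in $\Omega$. It is *standard* if all entries are polynomials of degree less than $E$ with coefficients in $\{0,\dots,q-1\}$. General tables will arise from graphs that were not built from an assignment. The *cells* of a table are the rational numbers
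$$x[j,v,\omega]=\langle a(\pi_v),x_j(\omega)\rangle\qquad(0\le j<\ell,\ 1\le v\le p,\ \omega\in\Omega).$$

Give each Boolean variable its own pair of a cell and one of $b$ bit positions. There is room because $\ell pEb\ge N$. If all cells are $q$-integral, the table *encodes* an assignment: reduce each cell to $\{0,\dots,q-1\}$ and read its lowest $b$ bits. By linear algebra and interpolation modulo $q$, every assignment is encoded by a standard table.

A literal is specified by its *column* $j$ and its *kind* $\kappa$. The kind consists of $v$, $\omega$, the bit position and the sign. For each kind, take an integer polynomial of degree less than $q$ that is $1$ modulo $q$ on the residues that falsify the literal, and $0$ on the others. Compose it with $A_\nu$ to obtain
$$\psi_\kappa(y)=\sum_{n=0}^D\psi_{\kappa,n}\,y^n\in\mathbb{Z}[y].$$
By (F3), on a $q$-integral cell $\psi_\kappa$ is $1$ modulo $q^\nu$ if the literal is false, and $0$ if it is true.

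**Moments and certificates.** The *type* of a clause is its tuple of kinds $\tau=(\kappa_1,\dots,\kappa_k)$. Let $J_\tau$ list the column tuples $(j_1,\dots,j_k)$ of the clauses of type $\tau$. Add one more list, $J_0=\{(j,\dots,j):0\le j<\ell\}$. In total there are at most $(2pEb)^k+1\le q^k$ lists.

Introduce variables $t_1,\dots,t_k$ and $s$-tuples of variables $\rho_1,\dots,\rho_k$. For a list $J$ and $\mathbf n\in\{0,\dots,D\}^k$, define the *moment*
$$M^x_{J,\mathbf n}(t_1,\dots,t_k;\rho_1,\dots,\rho_k)=\sum_{(j_1,\dots,j_k)\in J}\ \prod_{i=1}^k\big\langle a(\rho_i),x_{j_i}(t_i)\big\rangle^{n_i}.$$

For a standard table, each inner product has norm at most $q^2$ and degree at most $q$ in each variable. So each moment is an integer polynomial of degree at most $q^3$ in each variable, with norm at most $(2N)^kq^{2kD}\le2^{q^3}$.

A *certificate* is any family $M=(M_{J,\mathbf n})$ of integer polynomials with degree at most $q^3$ in each variable and norm at most $2^{q^3}$. By (1), the number of bits needed to write one is at most
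$$q^k(q^2+1)^k(q^3+1)^{k(s+1)}(q^3+2)\le q^{3k(s+3)}\le\sqrt N.$$

Let $\operatorname{cost}(M)\in\{0,\dots,q^\nu-1\}$ be the residue modulo $q^\nu$ of
$$\sum_{\tau}\sum_{\mathbf n}\Big(\prod_{i=1}^k\psi_{\kappa_i,n_i}\Big)\,M_{J_\tau,\mathbf n}(\omega_1,\dots,\omega_k;\pi_{v_1},\dots,\pi_{v_k}),\tag{3}$$
where $v_i$ and $\omega_i$ come from the $i$th kind $\kappa_i$ of $\tau$.

**Lemma 1.** *Let $x$ be any table whose moments form a certificate $M$. Then all cells of $x$ are $q$-integral, and the encoded assignment falsifies exactly $\operatorname{cost}(M)$ clauses.*

*Proof.* Fix $v$ and $\omega$, and put $y_j=x[j,v,\omega]$. For $n\le D$, the power sum $\sum_jy_j^n$ is a value of $M_{J_0,(n,0,\dots,0)}$ at an integer point. It is therefore an integer.

Let $q^\alpha$ be the largest power of $q$ dividing the denominator of any $y_j$, and suppose $\alpha\ge1$. The numbers $y'_j=q^\alpha y_j$ are $q$-integral. The number $n_0$ of them that are nonzero modulo $q$ satisfies $1\le n_0\le\ell<q^\nu$. By Fermat's little theorem and (F3),
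$$\sum_jA_\nu\big((y_j')^{q-1}\big)\equiv n_0\pmod{q^\nu}.$$
Every monomial of $A_\nu(y^{q-1})$ has a degree $n$ between $\nu$ and $D$. For such $n$, the sum $\sum_j(y'_j)^n=q^{\alpha n}\sum_jy_j^n$ is divisible by $q^\nu$. So $q^\nu$ divides $n_0$, a contradiction. Hence all cells are $q$-integral.

Substituting the moments of $x$ into (3) gives the sum, over all clauses, of $\prod_i\psi_{\kappa_i}(x[j_i,v_i,\omega_i])$. Modulo $q^\nu$, this counts the falsified clauses. There are fewer than $q^\nu$ clauses, so the count is exact. ∎

**Tests.** A *test* is an $s$-tuple $r$ of polynomials in $t$ of degree less than $e$ with coefficients in $\{0,1\}$. There are $2^{se}$ tests, and their sites $r(H)\in\mathbb{Z}^s$ are distinct. Each entry of $a(r(t))$ has degree at most $ge$ and norm $O(e^g)\le e^{g+1}$.

An *answer* is a sequence $z=(z_0,\dots,z_{\ell-1})$ of integer polynomials of degree less than $E+ge$, with coefficients of absolute value at most $e^{g+2}q$. Define
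$$\operatorname{pack}(z)=\sum_{j=0}^{\ell-1}z_j(H)\,H^{Lj}\in[-Y,Y].$$
By (F2), this map is injective on answers, so there are at most $2Y+1$ answers.

A pair $(r,z)$ *passes* $M$ if, for all $J$ and $\mathbf n$, the identity
$$\sum_{(j_1,\dots,j_k)\in J}\ \prod_{i=1}^kz_{j_i}(t_i)^{n_i}=M_{J,\mathbf n}\big(t_1,\dots,t_k;r(t_1),\dots,r(t_k)\big)\tag{4}$$
holds in $\mathbb{Z}[t_1,\dots,t_k]$. This can be checked in $\mathrm{poly}(N)$ time. Let
$$P_M=\big\{(r(H),\operatorname{pack}(z)):(r,z)\text{ passes }M\big\}.$$

> **Algorithm 1** GapFit
>
> 1. Set $G=\lfloor2^u/q^4\rfloor$.
> 2. Sample $G$ tests uniformly without replacement, and let $S$ be the set of their sites.
> 3. For each certificate $M$ with $\operatorname{cost}(M)\le w$, output the set of points of $P_M$ whose sites lie in $S$.

**Completeness.** A good assignment yields a graph that meets $P_M$ above every site.

**Lemma 2.** *Suppose some assignment falsifies at most $w$ clauses. Then there are a certificate $M$ of cost at most $w$ and an integer vector $\xi\in[-Y,Y]^p$ such that $(\sigma,\langle a(\sigma),\xi\rangle)\in P_M$ for the site $\sigma$ of every test.*

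*Proof.* Encode the assignment by a standard table $x$, and let $M=M^x$. By Lemma 1, $\operatorname{cost}(M)\le w$. Put $\xi=\sum_jx_j(H)H^{Lj}$.

For a test $r$, let $z_j(t)=\langle a(r(t)),x_j(t)\rangle$. Its degree is less than $E+ge$, and its coefficients have absolute value at most $pe^{g+1}q$. So $z$ is an answer. Identity (4) follows by substituting $\rho_i=r(t_i)$ in the definition of the moments. Finally, $\operatorname{pack}(z)=\langle a(r(H)),\xi\rangle$. ∎

**Soundness.** A test uses the same $r$ in all $k$ factors of (4). The cost (3), however, needs different values $\pi_{v_i}$ in different factors. The next lemma closes this gap by showing that $r(t_1),\dots,r(t_k)$ behave like independent variables.

**Lemma 3.** *Let $\Lambda(t_1,\dots,t_k;\rho_1,\dots,\rho_k)$ be a nonzero polynomial over $\mathbb{Q}$ of degree at most $2q^3$ in each variable. Then $\Lambda(t_1,\dots,t_k;r(t_1),\dots,r(t_k))$ is the zero polynomial for at most a $q^4/2^u$ fraction of the tests $r$.*

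*Proof.* Scale $\Lambda$ to have coprime integer coefficients. Its reduction $\bar\Lambda$ modulo $2$ is then nonzero. Choose a uniform test $r$ and, independently, uniform $\theta_1,\dots,\theta_k\in\mathbb{F}_{2^u}$.

Call $\theta$ *generic* if no $\theta_i$ lies in $\mathbb{F}_2$ and no two are conjugate over $\mathbb{F}_2$. This fails with probability at most $(2k+k^2u)/2^u$.

Fix a generic $\theta$. Since $u$ is prime, the minimal polynomials of the $\theta_i$ are distinct irreducibles of degree $u$. Their product has degree $ku=e$. Modulo $2$, the entries of $r$ are independent uniform polynomials of degree less than $e$. By the Chinese remainder theorem, $(r(\theta_1),\dots,r(\theta_k))$ is uniform in $\mathbb{F}_{2^u}^{sk}$.

Applying (F1) to $\bar\Lambda$ in all its $k(s+1)$ variables now gives
$$\Pr_{r,\theta}\big[\bar\Lambda(\theta;r(\theta_1),\dots,r(\theta_k))=0\big]\le\frac{2k+k^2u+2k(s+1)q^3}{2^u}\le\frac{q^4}{2^u}.$$
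If $r$ makes $\Lambda$ vanish identically, this event occurs for every $\theta$. ∎

**Lemma 4.** *If $P_M$ has a flat subset with more than $2^{se}\cdot q^4/2^u$ points, then some assignment falsifies exactly $\operatorname{cost}(M)$ clauses.*

*Proof.* The flat subset gives a set $T$ of tests, of density greater than $q^4/2^u$, and a passing answer $z^r$ for each $r\in T$. We build one table that explains all these answers, and then show that its moments equal $M$.

*Step 1: choosing a basis.* We pick $r_1,\dots,r_p\in T$ so that $a(r_1(\omega)),\dots,a(r_p(\omega))$ are linearly independent for every $\omega\in\Omega$.

Suppose fewer than $p$ tests have been picked, and fix $\omega$. The span of their vectors lies in the kernel of a nonzero linear form. Composing this form with $a$ gives a nonzero polynomial of degree at most $g$. Since $\omega\ge2$, the value $r(\omega)$ of a uniform test is uniform on a product of sets of size $2^e$. By (F1), at most a $g/2^e$ fraction of the tests fall in the span. Over all $\omega$, the excluded fraction is at most $Eg/2^e\le q^4/2^u$. So some test in $T$ can be picked next.

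Let $U(t)$ be the matrix with rows $a(r_i(t))$, and let $\Theta=\det U$. Then $\Theta$ has no root in $\Omega$. Therefore
$$x_j=U^{-1}\,(z_j^{r_1},\dots,z_j^{r_p})^{\top}$$
defines a table. By Cramer's rule, $\Theta$ and the entries of $\Theta x_j$ are polynomials of degree at most $L$.

*Step 2: all answers come from this table.* Fix $r\in T$. Let $\Gamma_j(t)$ be the determinant with the $p+1$ rows $\big(a(r'(t)),z^{r'}_j(t)\big)$, for $r'=r_1,\dots,r_p,r$. Expand it along the last column. This shows that $\deg\Gamma_j<L$, and that its coefficients have absolute value at most
$$(p+1)!\,e^{(g+1)p}\,e^{g+2}q<H.$$

By linearity in the last column, $\sum_j\Gamma_j(H)H^{Lj}$ is a determinant whose rows are lifts of points of the flat set. So it equals zero. Applying (F2) to $\sum_j\Gamma_j(t)t^{Lj}$ shows that every $\Gamma_j$ is zero.

Column operations give $\Gamma_j=\Theta\cdot\big(z_j^r-\langle a(r(t)),x_j\rangle\big)$. Hence
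$$z_j^r(t)=\langle a(r(t)),x_j(t)\rangle\qquad\text{for all $j$ and all }r\in T.\tag{5}$$

*Step 3: the table has moments $M$.* Fix $J$ and $\mathbf n$, and let
$$\Lambda=\big(M^x_{J,\mathbf n}-M_{J,\mathbf n}\big)\prod_{i=1}^k\Theta(t_i)^D.$$
This is a polynomial of degree at most $DL+q^3\le2q^3$ in each variable. By (4) and (5), it vanishes under the substitution $\rho_i=r(t_i)$ for every $r\in T$. Lemma 3 forces $\Lambda=0$. Thus $M^x=M$, and Lemma 1 supplies the assignment. ∎

**Sampling Error.** Suppose every assignment falsifies more than $w$ clauses, and let $\operatorname{cost}(M)\le w$. Consider a proper subspace $V$ spanned by lifts of points of $P_M$. Call a site *hit* if some point of $P_M$ above it has its lift in $V$. One such point from each hit site gives a flat set. By Lemma 4, at most a $q^4/2^u\le1/G$ fraction of the $2^{se}$ sites are hit.

Let $n_1=\lceil N/(2p)\rceil$. The probability that $S$ contains at least $n_1$ hit sites is at most
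$$\binom G{n_1}G^{-n_1}\le \frac1{n_1!}=2^{-\Omega(N\log N)}.$$
There are at most $2^{\sqrt N}$ choices of $M$, and at most $(|P_M|+1)^p=2^{O(N)}$ choices of $V$ for each. By a union bound, with probability $1-o(1)$ no output set has a flat subset of size $n_1$.

**Runtime.** Algorithm 1 tries every certificate, sampled test and answer. This takes $2^{\sqrt N}\,G\,(2Y+1)\,\mathrm{poly}(N)$ time. We have $2^{N^\beta}\le G\le2^{o(N)}$, and site coordinates are at most $H^e=2^{o(N)}$. Together with (2) and Lemma 2, this proves the following unconditional reduction.

**Theorem 5.** *Fix $a$, $k\ge2$ and $\eta\in(0,1/4]$. There are $\beta>0$ and a randomized $O(2^{(1+\eta)N/p})$-time algorithm with the following behavior for large $N$. Given a Max-$k$-SAT instance, it outputs a set $S\subset\mathbb{Z}^s$ of $G\ge2^{N^\beta}$ sites with $o(N)$-bit coordinates, and at most $2^{\sqrt N}$ integer point sets $P\subseteq S\times[-Y,Y]$. Here $Y\ge2^{N/p}$ and $GY\le2^{(1+\eta)N/p}$.*

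*(a) On a yes-instance, there are an output set $P$ and an integer vector $\xi\in[-Y,Y]^p$ with $(\sigma,\langle a(\sigma),\xi\rangle)\in P$ for all $\sigma\in S$.*

*(b) On a no-instance, with probability $1-o(1)$, every flat subset of every output set has fewer than $N/(2p)$ points.*

## 4 Conditional Lower Bounds

### 4.1 Lower Bounds for Halfspaces and Balls

We apply Theorem 5 with $s=d-1$ and the following choices. All ranges are closed.

| Ranges | $a(\sigma)$ | $p$ | $\chi$ |
|---|---|---|---|
| halfspaces | $(\sigma,1)$ | $d$ | $0$ |
| balls | $(\sigma,1,\langle\sigma,\sigma\rangle)$ | $d+1$ | $1$ |

For any $\lambda>0$, write the points of $\mathbb{R}^d$ as $(\sigma,\lambda y)$. Every range then has the form
$$\langle a(\sigma),\xi\rangle+\xi_0\,y+\chi\,\xi_p\lambda^2y^2\ge0\tag{6}$$
for some nonzero $(\xi,\xi_0)\in\mathbb{R}^p\times\mathbb{R}$.

**The red–blue pair gadget.** Let $P$ be an output set, and put $K=G(2Y+1)\ge|P|$. Pick a site $\sigma_0\in S$ and add $2K$ padding points above it, at heights $\pm(Y+1),\dots,\pm(Y+K)$. Call the resulting set $P^+$.

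Let $W$ be the least integer exceeding $Y+K$ and all $|a_i(\sigma)|$ with $\sigma\in S$. Set
$$\zeta=\frac1{4(p+1)!\,W^p},\qquad\lambda=\frac\zeta{W^2}.$$
Replace each $(\sigma,y)\in P^+$ by a red point $(\sigma,\lambda(y-\zeta))$ and a blue point $(\sigma,\lambda(y+\zeta))$.

The number of points satisfies $4K\le m\le6K$. Hence
$$m=O(2^{(1+\eta)N/p})\qquad\text{and}\qquad N/p\le\log m\le N.$$
Scaling all of space by $1/(\lambda\zeta)$ makes the coordinates integers of $O(N)=O(\log m)$ bits. It maps ranges to ranges.

**Lemma 6.** *If $P$ has a vector $\xi$ as in Theorem 5(a), then $(R,B)$ is a Yes instance of $\beta$-Gap-Discrepancy. If every flat subset of $P$ has fewer than $N/(2p)$ points, then $(R,B)$ is a No instance.*

*Proof.* For the first claim, use this $\xi$ and $\xi_0=-1$ in (6). At every input point, the quadratic term has absolute value at most $W^3\lambda^2<\zeta$. So above each site $\sigma$, the region contains all pairs of height less than $\langle a(\sigma),\xi\rangle$, only the red point of the pair at that height, and nothing higher. Its discrepancy is $G\ge2^{(\log m)^\beta}$.

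The region contains $K$ padding pairs and misses $K$ others, out of at most $3K$ pairs. So both fractions lie in $[\frac13,\frac23]$.

If $\chi=0$, the region is a halfspace. If $\chi=1$, its boundary is a sphere or a hyperplane that avoids the input. In that case some ball cuts out the same subset of the input or its complement. Complementing preserves the discrepancy and the bounds on the fractions.

For the second claim, take any range and normalize (6) so that $\|(\xi,\xi_0)\|_\infty=1$. Colors alternate along each vertical line, and the range is convex. So each site contributes at most $1$ to the discrepancy, and it contributes $0$ unless the range splits one of its pairs.

For each site other than $\sigma_0$ with a split pair, choose the point $(\sigma,y)\in P$ of one such pair. The left side of (6) vanishes at some height within $\zeta$ of $y$. Therefore
$$|\langle a(\sigma),\xi\rangle+\xi_0y|\le\zeta+\lambda^2W^2\le2\zeta.$$

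Let $Q$ be the integer matrix formed by the lifts of any $p+1$ chosen points. Its entries have absolute value at most $W$. Apply $\operatorname{adj}(Q)\,Q=\det(Q)\,I$ to the vector $(\xi,\xi_0)$. This gives
$$|\det Q|\le(p+1)\,p!\,W^p\cdot2\zeta=\tfrac12,$$
so $\det Q=0$. The chosen points are therefore flat, and the discrepancy is less than $N/(2p)+1\le\log m$. ∎

**The full reduction.** Fix $\delta\in(0,1)$ and put $\eta=\delta/(2p)$. By the hypothesis, choose $k$ so that Max-$k$-SAT has no $O(2^{(1-\eta/2)N})$-time algorithm. Let $\beta$ come from Theorem 5, and suppose $\beta$-Gap-Discrepancy can be solved in $O(m^{p-\delta})$ time.

Run that algorithm on the gadget of every output set. Stop it at its time bound, and take a majority over $O(N)$ repetitions. Accept if any set is declared Yes. By Theorem 5 and Lemma 6, this decides Max-$k$-SAT with probability $1-o(1)$. Other sets arising from a yes-instance may violate the promise, but they cannot prevent acceptance.

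Since $(1+\eta)(1-\delta/p)\le1-\eta$ and $(1+\eta)/p\le1-\eta$, the total time is $2^{(1-\eta+o(1))N}$. This contradicts the choice of $k$.

**Theorem 7.** *Assume the Max-SAT hypothesis, or randomized SETH. For every $d\ge2$ and $\delta\in(0,1)$ there is a $\gamma>0$ such that $\gamma$-Gap-Discrepancy in $\mathbb{R}^d$ has no $O(m^{d-\delta})$-time algorithm for halfspaces, and no $O(m^{d+1-\delta})$-time algorithm for balls.*

Both exponents are attained by the exact algorithm [DEM96], after lifting to $\mathbb{R}^{d+1}$ in the case of balls.

### 4.2 Lower Bounds for Scanning, Learning and Fitting

In this subsection, fix $d\ge2$ and $\delta\in(0,1)$, and let $\gamma_0$ be the constant of Theorem 7.

Call $\phi$ *discrepancy-like* if there are constants $C,\vartheta>0$ such that

- $0\le\phi(\mu,\mu')\le C|\mu-\mu'|^\vartheta$ on $[0,1]^2$, and
- $\phi(\mu,\mu')\ge|\mu-\mu'|^\vartheta/C$ on $[\frac13,\frac23]^2$.

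The function $\phi_{||}$ qualifies. So does truncated $\phi_K$, by the standard inequalities
$$2(\mu-\mu')^2\le\phi_K(\mu,\mu')\le\frac{(\mu-\mu')^2}{\mu'(1-\mu')}.$$

**Corollary 8.** *Assume the Max-SAT hypothesis. There is a $\gamma>0$ such that, for every discrepancy-like $\phi$, the optimum $\Phi^*$ cannot be approximated within a factor $2^{(\log m)^\gamma}$ in $O(m^{d-\delta})$ time for halfspaces, or in $O(m^{d+1-\delta})$ time for balls. This holds both for estimating the value and for finding a range.*

*Proof.* Yes instances have $\Phi^*\ge C^{-1}\big(2\cdot2^{(\log m)^{\gamma_0}}/m\big)^\vartheta$. No instances have $\Phi^*\le C(2\log m/m)^\vartheta$. For $\gamma=\gamma_0/2$ and large $m$, the ratio of these bounds exceeds the square of the approximation factor. So an estimate separates the two cases.

A range returned on a Yes instance must have discrepancy greater than $\log m$. This can be checked in $m^{1+o(1)}$ time. ∎

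**Corollary 9.** *Assume the Max-SAT hypothesis. Then $\varepsilon$-Max-Halfspace for $\phi_{||}$ has no $O(m+1/\varepsilon^{d-\delta})$-time algorithm.*

*Moreover, for some $\gamma>0$, no $O(1/\varepsilon^{d-\delta})$-time algorithm does the following: given $\varepsilon$ and samples from an arbitrary labeled distribution on $\mathbb{R}^d$ on which some halfspace has accuracy at least $\frac12+\varepsilon$, return a halfspace with accuracy at least $\frac12+\varepsilon/2^{(\log1/\varepsilon)^\gamma}$.*

*Proof.* For the first claim, take $\varepsilon=1/m$.

For the second, use the uniform distribution on $R\cup B$, with red as the positive label. The accuracy of $h$ is $\frac12+(|h\cap R|-|h\cap B|)/m$. A Yes instance meets the promise with $\varepsilon=2^{(\log m)^{\gamma_0}}/m$, after passing to the complementary halfspace if necessary.

With $\gamma=\gamma_0/2$, the returned halfspace has discrepancy at least $2^{(\log m)^{\gamma_0}-(\log m)^\gamma}>\log m$. It is found in $O(m^{d-\delta})$ time. No such halfspace exists in a No instance, so this contradicts Theorem 7. ∎

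**Corollary 10.** *Assume the Max-SAT hypothesis. Consider systems of $m$ linear equations in $d$ real unknowns with $O(\log m)$-bit integer coefficients. For some $\gamma>0$, no $O(m^{d-\delta})$-time algorithm distinguishes systems in which at least $2^{(\log m)^\gamma}$ equations can be satisfied together from systems in which at most $\log m$ can.*

*Proof.* Take $a(\sigma)=(\sigma,1)$, and write the equation $\langle a(\sigma),\xi\rangle=y$ for each $(\sigma,y)\in P^+$. Again $N/d\le\log m\le N$.

In case (a) of Theorem 5, $G$ equations hold together. In case (b), the equations satisfied by any $\xi$ form a flat subset of $P$, plus at most one padding point. So there are fewer than $N/(2d)+1\le\log m$ of them. The rest is the reduction that proved Theorem 7. ∎

For $d=2$, this concerns the largest number of lines of an arrangement that pass through one point. The exponent $d$ is optimal, since the whole arrangement can be built in $O(m^d)$ time [EOS86].

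## 5 Conclusions and Discussion

Under SETH, approximating maximum discrepancy within any polylogarithmic factor has the same time exponent as computing it exactly. This holds for halfspaces and balls in every fixed dimension $d\ge2$.

The hard instances have $\Phi^*\le m^{-1+o(1)}$ for $\phi_{||}$. Small optima are necessary for such a result, because the algorithm of [MP21] gives a constant-factor approximation in $\tilde O(m+(1/\Phi^*)^d)$ time.

That algorithm also limits the possible gap. Suppose $R$ and $B$ are disjoint and of equal size, and let $\alpha\ge2$. Run it with $\varepsilon=\alpha/m$, and compare its answer with a halfspace that contains a single extreme point. The better of the two is an $\alpha$-approximation, found in $\tilde O(m+(m/\alpha)^d)$ time. So polynomial factors do lower the exponent.

We do not settle the factors between $2^{(\log m)^\gamma}$ and $m^{o(1)}$. Our $\gamma$ is small because the certificate length is a large power of the logarithm of the gap. Can shorter certificates give hardness for every factor $m^{o(1)}$? Our proof also does not cover the untruncated Kulldorff statistic, where very small ranges can dominate the score, or learners that may return something other than a halfspace.
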